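\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\dreg}{\text{\rm D-Reg}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\bm{1}}

\title{Non-stationary MNL-Bandit:\\ regret in terms of the optimal assortment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the MNL-Bandit problem with $N$ items, assortments of size at most $K$, and attraction parameters that change over $T$ rounds. Foussoul, Goyal and Gupta bound the dynamic regret by the number $L$ of changes and the variation $\Delta_\infty^K$ of the entire parameter vector, assuming that no parameter exceeds $1$. We remove that assumption and obtain regret $\tilde O(\min\{\sqrt{NTL^*},\,N^{1/3}V^{1/3}T^{2/3}+\sqrt{NT}\})$. Here $L^*\le L$ counts only the changes of the optimal assortment and of its own parameters, and $V\le\Delta_\infty^K$ is the variation of the expected payoffs. Under their assumption, each outlier customer adds only $\tilde O(1)$ to our bound. For parameters bounded by a constant below $1$, a second algorithm has regret $\tilde O(K^{5/2}\sqrt{NTL^\circ})$, where $L^\circ$ counts the changes of the optimal assortment alone. We show that a factor $\sqrt K$ is then unavoidable. Neither algorithm is told how much the environment changes.
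\end{abstract}

\section{Introduction}

In the MNL-Bandit problem, a seller has $N$ items with known payoffs and unknown attraction parameters $\omega_1,\dots,\omega_N$. Each of $T$ customers is shown a set $S$ of at most $K$ items. The customer buys $j\in S$ with probability $\omega_j/(1+\sum_{i\in S}\omega_i)$ and otherwise leaves. This is a standard model of online retail with limited display space.

For fixed parameters in $[0,1]$, the optimal regret is $\tilde\Theta(\sqrt{NT})$ when $K\le N/4$ \citep{agrawal,chenwang}. \citet{fgg} let an adversary choose a vector $\om(t)\in[0,1]^N$ for every round and compare the seller with the best assortment of each round. Their main theorem is the dynamic regret bound
\begin{equation}\label{eq:old}
\tilde O\Big(\min\Big\{\sqrt{NTL},\;N^{1/3}(\Delta_\infty^K)^{1/3}T^{2/3}+\sqrt{NT}\Big\}\Big),
\end{equation}
where $L=1+\sum_t\ind\{\om(t)\ne\om(t+1)\}$ and $\Delta_\infty^K=\sum_t\max_{|S|\le 2K}\sum_{j\in S}|\omega_j(t)-\omega_j(t+1)|$.

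As a function of $L$ or of $\Delta_\infty^K$, this bound is tight up to logarithmic factors. Both quantities, however, charge for every change in the catalogue. If a single item that is never worth offering fluctuates by a constant in each round, then \eqref{eq:old} is linear in $T$. For multi-armed bandits, such changes are known to be harmless \citep{abbasi,suk}. The same conclusion is not evident for assortments: under arbitrary changes, competing even with the best fixed assortment of size $K$ costs $\Omega_K(\sqrt{N^KT})$ for large $T$ \citep{han}.

\subsection{Our contributions}

Our main result (Theorem~\ref{thm:main}) is a polynomial-time algorithm whose regret adapts to the best partition of the horizon. On each piece, it pays only for rises of the optimal payoff and for drops of at most $K$ parameters. In particular, its regret is
\[
\tilde O\Big(\min\Big\{\sqrt{NTL^*},\;N^{1/3}V^{1/3}T^{2/3}+\sqrt{NT}\Big\}\Big).
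\]
Up to logarithmic factors, this implies \eqref{eq:old} and strengthens it in four ways.
\begin{enumerate}
\item The count $L^*\le L$ ignores all items outside the optimal assortment. In the example above, the bound falls from linear to $\tilde O(\sqrt{NT})$.
\item The variation $V\le\Delta_\infty^K$ is measured on expected payoffs. It can be smaller by a factor of order $K$.
\item The parameters can be arbitrary nonnegative numbers, and the bound does not depend on their size. Even without changes, the bound of \citet[Theorem 4]{agrawal} for this case grows with the largest parameter.
\item For parameters in $[0,1]$, any $Q$ rounds can be declared outliers before $L^*$ and $V$ are computed, at an additive price of $\tilde O(Q)$. For fixed $N$, a stationary market with $\sqrt T$ scattered outliers thus gives regret $\tilde O(\sqrt T)$, whereas \eqref{eq:old} gives $\tilde O(T^{3/4})$.
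\end{enumerate}

Our second result (Theorem~\ref{thm:id}) lets the parameters of the optimal items change freely as well. If all parameters are at most $1-\kappa$, the regret is $\tilde O(\kappa^{-1}K^{5/2}\sqrt{NTL^\circ})$, where $L^\circ$ counts only the changes in which assortment is optimal. This algorithm takes time $N^{O(K)}$ per round. To our knowledge, it gives the first bound of this kind that is polynomial in $N$ and $K$.

\paragraph{Challenges and key technical contributions.}
The algorithm of \citet{fgg} combines upper confidence bounds with the MASTER scheme of \citet{master}. An item that drifts arbitrarily has no parameter to which a confidence bound could apply, so we replace both components.

Our base algorithm estimates no parameter. It fixes a target payoff and runs mirror descent on the surplus that each item earns between two no-purchases. The main difficulty is that one unusual round can bias many importance-weighted estimates. A constraint on the mirror step limits their number to a polylogarithm.

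In place of MASTER we use a scheduler that compares realized payoffs and needs no optimism. For Theorem~\ref{thm:id}, we prove that a random swap toward the optimal assortment gains in expectation, although individual swaps may lose.

\paragraph{Lower bounds.}
The dependence on $L^*$, $V$ and $Q$ is optimal up to logarithmic factors. We also prove a lower bound of $\Omega(\sqrt{KNTL^\circ})$ (Theorem~\ref{thm:lower}). Hence $L^*$ cannot be replaced by $L^\circ$ in our first bound, and Theorem~\ref{thm:id} has the right dependence on $N$, $T$ and $L^\circ$.

\subsection{Other related literature}

Learning under the capacitated MNL model goes back to \citet{rss}, whose linearization of the payoff we use throughout. Epochs that end at a no-purchase are due to \citet{agrawal}. A search over the payoff level appears in \citet{cwz} for the uncapacitated problem. \citet{ckw} study a stationary market with $Q$ outliers. For known $Q\lesssim T/K^3$ they obtain $\tilde O(\sqrt{KNT}+K^2Q)$. Our bound has no factor of $K$, but their outliers are more general, since they may be adaptive and need not follow an MNL model. \citet{cp} study related adversarial models with choice feedback, and \citet{semi} bound the dynamic regret of semi-bandits by the changes of all arms.

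Randomly scheduled exploration at several time scales was developed by \citet{adswitch} and \citet{master}, among others, and we use the launch probabilities of MASTER. Bounds in terms of best-arm switches and significant shifts are due to \citet{abbasi} and \citet{suk}. The idea of letting subroutines on dyadic intervals look for improvements over a main learner comes from the work of \citet{zhang} on adversarial multi-armed bandits. These three results apply to our problem with one arm per assortment, which puts $\binom NK$ in place of $N$.

Log-barrier mirror descent for semi-bandits is studied by \citet{broad}. Our second base algorithm combines the fixed-point method of \citet{bm} with EXP4 \citep{exp4} and the variance bound of \citet{ms}.

\section{Problem formulation}

The seller knows $N$, $K\le N$, $T\ge2$ and the payoffs $r_j\in[0,1]$. Before the first round, an adversary fixes $\om(1),\dots,\om(T)\in[0,\infty)^N$. An \emph{assortment} is a subset of $[N]$ of size at most $K$. Write
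\[
Z(S,\om)=1+\sum_{j\in S}\omega_j,\qquad R(S,\om)=\frac{\sum_{j\in S}r_j\omega_j}{Z(S,\om)},\qquad R^*(\om)=\max_{|S|\le K}R(S,\om).
\]
In round $t$ the seller offers $S(t)$ and observes the customer's choice. Item $j\in S(t)$ is bought with probability $\omega_j(t)/Z(S(t),\om(t))$, in which case $r(t)=r_j$. After a no-purchase, $r(t)=0$.

Let $\theta_t=R^*(\om(t))$, and let $D_t(S)=\theta_t-R(S,\om(t))\in[0,1]$ be the \emph{gap} of $S$. The dynamic regret is $\dreg=\sum_t(\theta_t-r(t))$.

For every real $\theta$,
\begin{equation}\label{eq:lin}
Z(S,\om)\,\big(R(S,\om)-\theta\big)=\sum_{j\in S}(r_j-\theta)\omega_j-\theta .
\end{equation}
It follows that $R^*$ is nondecreasing in each coordinate, and that $\max_S\sum_{j\in S}(r_j-\theta)^+\omega_j=\theta$ when $\theta=R^*(\om)$. It also follows that
\begin{equation}\label{eq:diff}
R(S,\om)-R(S,\om')=\frac{\sum_{j\in S}(r_j-R(S,\om))(\omega_j-\omega'_j)}{Z(S,\om')}.
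\end{equation}

\paragraph{Measures of change.}
Let $L^\circ$ be the least number of intervals in a partition of $[T]$ such that each interval has an assortment that is optimal throughout it. Define $L^*$ in the same way, with the added requirement that the parameters of the items in that assortment are constant on the interval. Let
\[
V=\sum_{t<T}\nu_t,\qquad \nu_t=\max_{|S|\le K}|R(S,\om(t))-R(S,\om(t+1))|.
\]
Clearly $L^\circ\le L^*\le L$, and \eqref{eq:diff} gives $V\le\Delta_\infty^K$. If $N\ge2K$, all payoffs equal $1$, and all items share one parameter moving in $[\frac12,1]$, then $V\le\Delta_\infty^K/(4K)$.

Our theorems use finer quantities. An \emph{anchor} is a vector $w\in[0,\infty)^N$ with at most $K$ nonzero entries. Its cost in round $t$ is
\[
c_t(w)=\big(\theta_t-R^*(w)\big)^++\sum_j\big(r_j-R^*(w)\big)^+\big(w_j-\omega_j(t)\big)^+ .
\]
The sum over $j$ is at most $R^*(w)$, so $c_t(w)\le1$. An anchor is \emph{admissible} on an interval $I$ if either
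\begin{itemize}
\item[(a)] $w\le\om(t)$ coordinatewise for all $t\in I$, or
\item[(b)] $w$ and all $\om(t)$, $t\in I$, lie in $[0,1]^N$.
\end{itemize}
We set
\[
C(I)=\inf_{w\text{ admissible on }I}\ \sum_{t\in I}c_t(w),\qquad C^\circ(I)=\min_{|U|\le K}\sum_{t\in I}D_t(U).
\]

\section{Algorithm}

We first state what the scheduler requires of a base algorithm. We then give the algorithms and their guarantees. Throughout, $\iota=\lceil10\ln(2NT)\rceil$.

\begin{definition}
A \emph{cost function} $F$ assigns a nonnegative number to each interval of $[T]$, so that $F(I)\ge\sum_JF(J)$ for every family of disjoint subintervals $J$ of $I$. Both $C$ and $C^\circ$ are cost functions.

Let $\Gamma\ge1$. A family of algorithms $(\mathcal B_n)_{n\le T}$ is \emph{$\Gamma$-tolerant for $F$} if the following holds for every interval $J$ with $|J|\le n$ and $F(J)<\sqrt{Nn}$. When $\mathcal B_n$ is run on any fixed subset of the rounds of $J$, its gaps sum to at most $\Gamma\sqrt{Nn}$ with probability at least $1-(2T)^{-4}$.
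\end{definition}

\paragraph{The base algorithm.}
We use dependent rounding \citep{gkps}. Given $x\in[0,1]^N$ with $\sum_jx_j\le K$, it draws in polynomial time a set $A$ with $|A|\le K$ and $\Prob(j\in A)=x_j$, such that for all $G\subseteq[N]$,
\begin{equation}\label{eq:neg}
\Prob(G\subseteq A)\le\prod_{j\in G}x_j,\qquad \Prob(G\cap A=\emptyset)\le\prod_{j\in G}(1-x_j).
\end{equation}
For horizon $n$, let
\[
k=73\iota^3,\quad B=6k\sqrt{Nn},\quad \eta=\frac1{2\iota}\sqrt{\frac Nn},\quad \mathcal X=\Big\{x\in\big[\tfrac1{NT},1\big]^N:\sum_jx_j\le K\Big\}.
\]

\begin{algo}[Trial with target $\gamma$ and time limit $\ell$]\label{alg:trial}
Set $x=(K/N,\dots,K/N)$ and $Y=0$. Repeat the following \emph{epoch}.
\begin{enumerate}
\item Draw $A$ from $x$ by dependent rounding. Let $S=\{j\in A:r_j>\gamma\}$.
\item Offer $S$ until a no-purchase occurs. After every round, add $\gamma-r(t)$ to $Y$. Return \emph{fail} if $Y\ge B$. Otherwise return \emph{pass} if $Y\le-B$ or the trial has lasted $\ell$ rounds.
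\item Let $n_j$ be the number of purchases of $j$ in the epoch, and let $y_j=\min\{(r_j-\gamma)n_j,\iota\}$. Replace $x$ by the maximizer of
\[
\sum_j\Big((\eta y_j-1)\frac{z_j}{x_j}+\ln z_j\Big)\quad\text{over }z\in\mathcal X\text{ with }z\ge(1-1/k)x .
\]
\end{enumerate}
\end{algo}

Step 3 is a separable concave program with one coupling constraint, so it reduces to a search over one multiplier.

\begin{algo}[Base algorithm with horizon $n$]\label{alg:base}
If $B>n$, always offer $\emptyset$. Otherwise set $[a,b]=[0,1]$ and repeat the following \emph{stage}.
\begin{enumerate}
\item Let $d=b-a$. If $d>1/n$, set $\gamma=(a+b)/2$ and $\ell=\lceil8B/d\rceil$. Otherwise set $\gamma=a$ and $\ell=\infty$.
\item Run fresh trials until one passes or $6\iota$ have failed. In the first case set $a\gets a+d/4$. In the second case set $b\gets\gamma$.
\end{enumerate}
\end{algo}

\paragraph{The scheduler.}
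Let $(\mathcal B_n)$ be $\Gamma$-tolerant. Put $M=\lfloor\log_2T\rfloor+2\le\iota$, $\Gamma'=2M\Gamma\sqrt\iota$ and $\rho(n)=\Gamma'\sqrt{Nn}$. Each copy of a base algorithm draws its next assortment as soon as it starts or receives feedback. We call this its \emph{pending} assortment.

\begin{algo}[Scheduler]\label{alg:sched}
Set $H=1$. Repeat the following \emph{run}, whose first round is denoted by $s$.
\begin{enumerate}
\item Let $W=[s,s+H-1]\cap[T]$. Start a copy of $\mathcal B_H$, the \emph{incumbent}.
\item A \emph{block} of level $m\ge0$ is an interval $J=[s+i2^m,s+(i+1)2^m-1]\subseteq W$ with $i$ an integer. Independently for each block, with probability $q_J=\sqrt{|J|/H}$, launch a copy of $\mathcal B_{|J|}$. This \emph{challenger} is live during $J$ until it is retired.
\item In round $t$, draw a label $\lambda_t$ uniformly from $\{\star,0,\dots,M-2\}$. If a challenger of level $\lambda_t$ is live, offer its pending assortment and give it the feedback. Otherwise offer the incumbent's pending assortment, and give it the feedback only if $\lambda_t=\star$.
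\item After round $t$, a live challenger on a block $J$ of level $m$ has score
\[
\Sigma_J(t)=M\sum_{u\in J,\,u\le t}r(u)\big(\ind\{\lambda_u=m\}-\ind\{\lambda_u=\star\}\big).
\]
If $|\Sigma_J(t)|\ge3\rho(|J|)$, retire it, and raise a \emph{flag} if the score is positive.
\item Once at least $2\iota$ flags have been raised, end the run and set $H\gets1$. If $W$ ends without this happening, end the run and set $H\gets2H$.
\end{enumerate}
\end{algo}

A run with horizon $H$ is preceded by at least $H-1$ rounds, so $H\le T$ always holds.

\paragraph{Regret bounds.}
Below, $\mathcal I$ ranges over the partitions of $[T]$ into intervals, and $O(\cdot)$ hides absolute constants only.

\begin{theorem}\label{thm:main}
For every sequence of parameters in $[0,\infty)^N$, the scheduler with Algorithm~\ref{alg:base} satisfies, with probability at least $1-1/T$,
\[
\dreg\le O(\iota^{15/2})\,\min_{\mathcal I}\sum_{I\in\mathcal I}\Big(\sqrt{N|I|}+C(I)\Big).
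\]
\end{theorem}

\begin{corollary}\label{cor:main}
With probability at least $1-1/T$, the same algorithm has
\[
\dreg=\tilde O\Big(\min\Big\{\sqrt{NTL^*},\;N^{1/3}V^{1/3}T^{2/3}+\sqrt{NT}\Big\}\Big).
\]
If the parameters lie in $[0,1]$, then $L^*$ and $V$ may be computed for any sequence in $[0,1]^N$ that differs from the true one in $Q$ rounds, at an additive price of $\tilde O(Q)$.
\end{corollary}

\begin{theorem}\label{thm:id}
Suppose that $\omega_j(t)\le1-\kappa$ for all $j,t$ and a known $\kappa\in(0,1)$. The scheduler with Algorithm~\ref{alg:swap} of Section~\ref{sec:swap} satisfies, with probability at least $1-1/T$,
\[
\dreg\le O\Big(\frac{\iota^3K^{5/2}}{\kappa}\Big)\min_{\mathcal I}\sum_{I\in\mathcal I}\Big(\sqrt{N|I|}+C^\circ(I)\Big)=\tilde O\Big(\frac{K^{5/2}}\kappa\sqrt{NTL^\circ}\Big).
\]
\end{theorem}

Since $\dreg\le T$, these bounds also hold in expectation. In Theorem~\ref{thm:id} exact optimality is not needed. One may replace $L^\circ$ by the size of any partition with $C^\circ(I)\le\sqrt{N|I|}$ on each piece, in the spirit of the significant shifts of \citet{suk}.

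\paragraph{Key ideas.}
Relative to a target $\gamma$, an epoch loses $\gamma$ at its no-purchase and gains $r_j-\gamma$ at each purchase of $j$. Suppose that the items of an anchor $w$ stay above their anchor values and that $R^*(w)\ge\gamma$. Then each such item is bought at least $w_j$ times per epoch on average, whatever is offered with it, and by \eqref{eq:lin} these gains together cover the loss. Mirror descent earns almost as much, however the other items behave. A trial therefore passes with constant probability when its target is attainable, which is enough to search for the target.

The scheduler repeats this argument locally. If the incumbent does badly on a block of low cost, a challenger launched there outscores it and raises a flag.

\section{Analysis}

We state the steps here and prove them in Appendix~\ref{app:analysis}. In the first three subsections we assume $B\le n$, since otherwise the gaps of Algorithm~\ref{alg:base} sum to less than $B$. This gives $N\le n$, $k\le T$ and $\eta y_j\le\frac12$.

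\subsection{The surplus of an epoch}

Consider a trial whose available rounds, at most $n$ in number, lie in an interval on which $w$ is admissible. Condition on the history before the trial. Let $\theta=R^*(w)$ and suppose that $\gamma\le\theta$.

For the analysis, number the available rounds $1,2,\dots$, and append infinitely many rounds with parameter vector $w$. Let the epochs continue forever, ignoring the return rules. Epoch $i$ occupies the rounds $[s_i,\tau_i]$ and has associated quantities $x_i$, $S_i$ and $y_i$. Let $\mathcal F_i$ be the history just before $S_i$ is drawn. Define
\[
\alpha_j=(r_j-\theta)^+,\quad U=\{j:\alpha_jw_j>0\},\quad \delta_j(t)=\alpha_j(w_j-\omega_j(t))^+,\quad \delta(t)=\sum_{j\in U}\delta_j(t).
\]
Then $\sum_{j\in U}\alpha_jw_j=\theta$, and $\Prob(j\in S_i\mid\mathcal F_i)=x_{i,j}$ for $j\in U$. The \emph{bias} of epoch $i$ is
\[
\beta_i=\sum_{j\in U}\E[\delta_j(\tau_i)\mid\mathcal F_i,\,j\in S_i].
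\]

\begin{lemma}\label{lem:epoch}
For every $i$, $\ \E\big[\sum_{j\in U}y_{i,j}/x_{i,j}\mid\mathcal F_i\big]\ge\theta-\beta_i-Ke^{-\iota}$.
\end{lemma}

The constraint $z\ge(1-1/k)x$ costs only a factor $k$ in the usual mirror descent bound.

\begin{lemma}\label{lem:md}
On every sample path and for every $m$,
\[
\Big(1-\frac1T\Big)\sum_{i\le m}\sum_{j\in U}\frac{y_{i,j}}{x_{i,j}}\le(1+k\eta\iota)\sum_{i\le m}\|y_i\|_1+\frac{N\iota}\eta .
\]
\end{lemma}

\subsection{Bounding the total bias}

The bias $\beta_i$ involves assortments that may never be offered, whose epochs could extend far past the actual one. A single round can therefore contribute to many of the $\beta_i$. The constraint on the mirror step is designed to limit this overlap.

\begin{lemma}\label{lem:overlap}
$\E\sum_{i\le n}\beta_i\le k\sum_t\delta(t)+1$.
\end{lemma}

\subsection{Searching for the target}

\begin{lemma}\label{lem:trial}
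If $\gamma\le\theta$ and $\sum_t\delta(t)\le\sqrt{Nn}$, the trial fails with probability at most $5/6$.
\end{lemma}

\begin{lemma}\label{lem:base}
Algorithm~\ref{alg:base} is $\Gamma$-tolerant for $C$ with $\Gamma=216k\iota^2=O(\iota^5)$.
\end{lemma}

\subsection{Swapping toward a fixed assortment}\label{sec:swap}

We now give the base algorithm for Theorem~\ref{thm:id}. Add $K$ dummy items with parameter $0$, and let $\mathcal S$ be the family of $K$-subsets of $[N+K]$. Every assortment is represented in $\mathcal S$.

For $U\in\mathcal S$, define a Markov kernel $\Pi_U$ on $\mathcal S$ as follows. From $S$, pick $j\in S$ uniformly. If $j\in U$, stay at $S$. Otherwise replace $j$ by a uniform element of $U\setminus S$.

\begin{lemma}\label{lem:swap}
If $\om(t)\in[0,1-\kappa]^N$, then for all $S,U\in\mathcal S$,
\[
D_t(S)-\sum_{S'}\Pi_U(S,S')D_t(S')\ge\frac\kappa{K^2}D_t(S)-4D_t(U).
\]
\end{lemma}

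\begin{algo}[Swap algorithm with horizon $n$]\label{alg:swap}
Let $\zeta=\sqrt{K\iota/(Nn)}$ and give each $U\in\mathcal S$ the weight $1/|\mathcal S|$. In round $t$:
\begin{enumerate}
\item Let $\pi_t$ be the normalized weights, and let $p_t$ be a stationary distribution of $\sum_U\pi_t(U)\Pi_U$. Put $\xi_{t,U}=p_t\Pi_U$.
\item Offer $S(t)\sim p_t$. Divide the weight of each $U$ by $1+\zeta\hat f_t(U)$, where
\[
\hat f_t(U)=(1-r(t))\,\xi_{t,U}(S(t))/p_t(S(t)).
\]
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:swapbase}
Under the assumption of Theorem~\ref{thm:id}, Algorithm~\ref{alg:swap} is $\Gamma$-tolerant for $C^\circ$ with $\Gamma=10K^{5/2}\sqrt\iota/\kappa$.
\end{lemma}

\subsection{Putting all together}

\begin{lemma}\label{lem:sched}
If the base algorithm is $\Gamma$-tolerant for a cost function $F$, then with probability at least $1-1/T$ the scheduler has
\[
\dreg\le O(\iota^{5/2}\Gamma)\min_{\mathcal I}\sum_{I\in\mathcal I}\big(\sqrt{N|I|}+F(I)\big).
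\]
\end{lemma}

Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:base} and~\ref{lem:sched}. Theorem~\ref{thm:id} follows from Lemmas~\ref{lem:swapbase} and~\ref{lem:sched}, together with $\sum_{I\in\mathcal I}\sqrt{|I|}\le\sqrt{T|\mathcal I|}$. Corollary~\ref{cor:main} needs one more property of the MNL model.

\begin{lemma}\label{lem:floor}
For every interval $I=[s,s']$, $\ C(I)\le2|I|\sum_{t=s}^{s'-1}\nu_t$.
\end{lemma}

\section{Lower bounds}

\paragraph{Dependence on $L^*$, $V$ and $Q$.}
Let $K\le N/4$. Theorems 2 and 3 of \citet{fgg}, stated there for polynomial-time algorithms, give two worst-case lower bounds. The regret is $\Omega(\min\{\sqrt{NLT},T\})$ on instances with at most $L$ switches. It is $\Omega(N^{1/3}\Delta^{1/3}T^{2/3})$ on instances with $\Delta_\infty^K\le\Delta$, for $\Delta\in[1/N,T/N]$. Since $L^*\le L$ and $V\le\Delta_\infty^K$, the same lower bounds hold for our measures.

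For the term $Q$, take unit payoffs and zero parameters, except that in each of $Q$ rounds an independent uniform item has parameter $1$. Each such round has expected regret at least $3/8$.

\paragraph{Dependence on $L^\circ$.}
Once the optimal items may drift, the size of the assortment enters the regret.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $N\ge4K$, $\Lambda\ge1$ and $T\ge\Lambda NK^3$ be integers. For every algorithm there is an instance with parameters in $[0,\frac12]$ and $L^\circ\le\Lambda$ on which $\E[\dreg]\ge c\sqrt{KNT\Lambda}$.
\end{theorem}

In the construction, useful and harmful items have the same payoff and sell at almost the same rate. The useful ones attract customers who would otherwise leave, while the harmful ones divert customers from a premium item. Some parameters are zero, so the common optimal assortment need not be the only optimum of a round. The proof is in Appendix~\ref{app:lower}.

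\section*{Conclusion and further directions}

The dynamic regret of the MNL-Bandit problem can be controlled by changes that concern the optimal assortment, without prior knowledge of these changes. Three questions remain open. The right power of $K$ in front of $\sqrt{NTL^\circ}$ lies between $1/2$ and $5/2$. We do not know whether Theorem~\ref{thm:id} holds without the margin $\kappa$. Finally, our constants and logarithmic factors are large, and a practical version would need to reduce them.

\appendix
\section{Analysis: Omitted proofs}\label{app:analysis}

We use two standard tail bounds. The first is the Azuma--Hoeffding inequality. A sum of at most $n$ martingale differences, each with conditional range of length at most $a$, exceeds $a\sqrt{n\iota}$ in absolute value with probability at most $2e^{-2\iota}$.

For the second, let $X=\sum_ja_jX_j$ have mean $\mu$, where $a_j\in[0,1]$ and the $X_j$ are independent Bernoulli variables. Then $\E e^{\pm X}\le\exp((e^{\pm1}-1)\mu)$, so
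\begin{equation}\label{eq:ch}
\Prob(X\ge2\mu+\iota)\le e^{-\iota},\qquad\Prob(X\le\mu/2-\iota)\le e^{-\iota}.
\end{equation}
These bounds also hold under dependent rounding. To see this, expand $\prod_j(1+(e^{a_j}-1)X_j)$ and $\prod_j(e^{-a_j}+(1-e^{-a_j})(1-X_j))$ and apply \eqref{eq:neg} term by term. The upper bound also holds for a sum of adapted Bernoulli variables whose conditional means always total at most $\mu$, by the corresponding exponential supermartingale.

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Fix $j\in U$, and condition on $\mathcal F_i$ and on $S_i=S$ with $j\in S$. Let $w'(t)=\min\{w_j,\omega_j(t)\}$. Mark a purchase of $j$ in round $t$ with probability $w'(t)/\omega_j(t)$, and let $n'$ be the number of marked purchases in the epoch. Then
\[
\E n'=\sum_{t\ge s_i}\Prob(\tau_i\ge t)\frac{w'(t)}{Z(S,\om(t))}=\sum_{t\ge s_i}\Prob(\tau_i=t)\,w'(t),
\]
so $\alpha_j\E n'=\alpha_jw_j-\E\delta_j(\tau_i)$.

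In each round, a marked purchase is at most $w_j$ times as likely as a no-purchase. Starting from any round, a marked purchase therefore comes first with probability at most $w_j/(1+w_j)\le e^{-1/(1+w_j)}$. This is at most $e^{-\alpha_j}$, because $\alpha_j+\alpha_jw_j\le(1-\theta)+\theta=1$. Hence $\Prob(\alpha_jn'>z)\le e^{-z}$ for $z\ge0$, and $\E(\alpha_jn'-\iota)^+\le e^{-\iota}$.

Since $\gamma\le\theta$, we have $y_{i,j}\ge\min\{\alpha_jn',\iota\}$. Averaging over $S$ gives
\[
\E[y_{i,j}/x_{i,j}\mid\mathcal F_i]=\E[y_{i,j}\mid\mathcal F_i,j\in S_i]\ge\alpha_jw_j-\E[\delta_j(\tau_i)\mid\mathcal F_i,j\in S_i]-e^{-\iota}.
\]
Summing over $j\in U$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:md}]
Let $\Psi(z,x)=\sum_j(z_j/x_j-1-\ln(z_j/x_j))\ge0$. Consider one step from $x$ to $x'$, and put $g_j=y_j/x_j$. The gradient of the objective at $x'$ has coordinates $G_j=\eta g_j-1/x_j+1/x'_j$. Direct expansion shows that for every positive vector $u$,
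\begin{equation}\label{eq:three}
\langle G,u-x\rangle=\eta\langle g,u-x\rangle+\Psi(u,x')-\Psi(u,x)-\Psi(x,x').
\end{equation}
For $u\in\mathcal X$, the point $x+(u-x)/k$ is feasible for the step. Optimality of $x'$ then gives $\langle G,u-x\rangle\le k\langle G,x'-x\rangle$. Apply \eqref{eq:three} to both sides and drop the term $-(k-1)\Psi(x,x')$ to get
\[
\eta\langle g,u-x\rangle\le\Psi(u,x)-\Psi(u,x')+k\big[\eta\langle g,x'-x\rangle-\Psi(x',x)\big].
\]
Since $0\le\eta y_j\le\frac12$, the bracket is at most
\[
\sum_j\max_{v>0}\big[(\eta y_j-1)(v-1)+\ln v\big]=\sum_j\big[-\eta y_j-\ln(1-\eta y_j)\big]\le\eta^2\sum_jy_j^2\le\eta^2\iota\|y\|_1 .
\]
Take $u=(1-1/T)\ind_U+x_1/T\in\mathcal X$. Then $\sum_ju_j/x_{1,j}\le N$ and $u_j/x_{1,j}\ge1/T$, so $\Psi(u,x_1)\le N\ln T\le N\iota$. Sum over the epochs, and use $g\ge0$ and $\langle g,x\rangle=\|y\|_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
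In case (a) of admissibility, every $\delta_j(t)$ is zero. So assume (b), and let
\[
\bar Z_i(t)=1+\sum_{j:\,r_j>\gamma}x_{i,j}\,\omega_j(t).
\]
Call epoch $i$ \emph{typical} if $\bar Z_i(t)/(3\iota)\le Z(S_i,\om(t))\le3\iota\bar Z_i(t)$ for every $t$. This is determined once $S_i$ is drawn. There are at most $n+1\le2T$ distinct parameter vectors. By \eqref{eq:ch}, given $\mathcal F_i$, the epoch is atypical with probability at most $4Te^{-\iota}$.

Let $h_i$ be the first round with $\sum_{t=s_i}^{h_i}1/\bar Z_i(t)\ge3\iota^2$. It is $\mathcal F_i$-measurable, and the sum is at most $4\iota^2$.

\emph{Step 1: the bias comes from $[s_i,h_i]$.} A typical epoch has no-purchase probability at least $1/(3\iota\bar Z_i(t))$ in round $t$. It therefore lasts beyond $h_i$ with probability at most $e^{-\iota}$. Since $x_{i,j}\ge1/(NT)$, for $j\in U$ we get
\[
\Prob(\tau_i>h_i\mid\mathcal F_i,j\in S_i)\le5NT^2e^{-\iota}.
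\]
Also $\delta_j(t)\le\alpha_jw_j$ and $\sum_j\alpha_jw_j\le1$. Hence
\begin{equation}\label{eq:window}
\beta_i\le\sum_{t=s_i}^{h_i}\delta(t)+5NT^2e^{-\iota}.
\end{equation}

\emph{Step 2: these intervals overlap little.} For $i\le i'<i+k$, the constraint in the mirror step gives $x_{i'}\ge(1-1/k)^{k-1}x_i\ge x_i/3$. If epoch $i'$ is typical, its no-purchase probability in round $t$ is thus at most $9\iota/\bar Z_i(t)$.

Count the no-purchases in $[s_i,h_i]$ that occur in typical epochs among these $k$ epochs. Their conditional probabilities total at most $36\iota^3$. By \eqref{eq:ch}, the count reaches $k\ge72\iota^3+\iota$ with probability at most $e^{-\iota}$. If $s_{i+k}\le h_i$, then either the count reaches $k$ or one of the $k$ epochs is atypical. Therefore
\[
\Prob(s_{i+k}\le h_i)\le(4kT+1)e^{-\iota}\le5T^2e^{-\iota}.
\]

Outside an event of probability at most $5T^3e^{-\iota}$, we have $h_i<s_{i+k}$ for all $i\le n$. Each round then lies in at most $k$ of the intervals $[s_i,h_i]$. On the exceptional event, $\sum_{i\le n}\sum_t\delta(t)\le T^2$. Summing \eqref{eq:window} now gives the claim, because $(5NT^3+5T^5)e^{-\iota}\le1$.
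\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trial}]
Let $X_m=\sum_{i\le m}(\gamma-\|y_i\|_1)$. Let $\sigma$ be the first $m\le n$ with $|X_m|\ge B$, or $n$ if there is none.

At the end of epoch $m$ we have $Y\le X_m$. Since $Y$ increases only at no-purchases, a failure occurs at the end of some epoch $m\le n$. In that case $X_m\ge B$, and $X_{m'}>-B$ for all $m'<m$ because the trial did not pass earlier. So a failure implies $X_\sigma\ge B$.

We always have $X_\sigma\ge-B-K\iota\ge-2B$, and hence $\sum_{i\le\sigma}\|y_i\|_1\le n+2B\le3n$. The event $\{i\le\sigma\}$ belongs to $\mathcal F_i$, so Lemmas~\ref{lem:epoch} and~\ref{lem:overlap} give
\[
\Big(1-\frac1T\Big)\E\sum_{i\le\sigma}\sum_{j\in U}\frac{y_{i,j}}{x_{i,j}}\ge\gamma\,\E\sigma-k\sqrt{Nn}-3 .
\]
Combining this with Lemma~\ref{lem:md},
\[
\E X_\sigma\le k\sqrt{Nn}+3+3k\eta\iota n+\frac{N\iota}\eta=\Big(\frac{5k}2+2\iota^2\Big)\sqrt{Nn}+3\le\frac B2 .
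\]
Markov's inequality for $X_\sigma+2B\ge0$ gives $\Prob(X_\sigma\ge B)\le5/6$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Since $C(J)<\sqrt{Nn}$, there is an admissible $w$ with $\sum_{t\in J}c_t(w)\le\sqrt{Nn}$. Let $\theta=R^*(w)$. With probability at least $1-2T^2e^{-2\iota}-\iota e^{-\iota}\ge1-(2T)^{-4}$, both of the following hold.
\begin{itemize}
\item[(i)] On every stretch of consecutive rounds of the algorithm, $|\sum(r(t)-R(S(t),\om(t)))|\le\sqrt{n\iota}$.
\item[(ii)] Among the first $\iota$ stages, none with $\gamma\le\theta$ has $6\iota$ failures.
\end{itemize}
Here (i) follows from Azuma--Hoeffding, and (ii) from Lemma~\ref{lem:trial} and $(5/6)^6<1/e$.

We have $\sqrt{Nn}+\sqrt{n\iota}\le B/2$ and $\sum_{t\in J}(\theta_t-\theta)^+\le\sqrt{Nn}$. So after $m$ rounds of any trial, (i) gives
\begin{equation}\label{eq:trialgap}
0\le\sum D_t(S(t))\le Y+m(\theta-\gamma)+B/2,
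\end{equation}
where the sum is over those $m$ rounds.

We check that $\theta\in[a,b]$ is preserved while $d>1/n$. By (ii), $b$ is lowered to $\gamma$ only if $\gamma>\theta$. If a trial passes with $Y\le-B$, then \eqref{eq:trialgap} gives $\theta>\gamma$. If it passes at its time limit, then $Y<B$, and \eqref{eq:trialgap} gives $\gamma-\theta\le2B/\ell\le d/4$. In both cases $\theta\ge a+d/4$.

Each stage multiplies $d$ by at most $3/4$, so one of the first $\iota$ stages has $d\le1/n$, unless the rounds run out earlier. In that stage $\gamma\le\theta\le\gamma+1/n$, and \eqref{eq:trialgap} gives $Y\ge-1-B/2>-B$. No trial passes, and by (ii) the stage lasts until the end.

There are thus at most $6\iota^2$ trials. In each of them $Y\le B+1$ and $m(\theta-\gamma)\le4B+1$. By \eqref{eq:trialgap}, each has total gap at most $6B$. The total is at most $36\iota^2B=216k\iota^2\sqrt{Nn}$.
\end{proof}

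\begin{proof}[Proof of Lemma~\ref{lem:swap}]
The claim is clear if $S=U$, so let $S\ne U$ and drop the index $t$. Put $v_j=(r_j-\theta)\omega_j$, where $\theta=R^*(\om)$. By \eqref{eq:lin}, every $A\in\mathcal S$ satisfies
\[
G(A):=Z(A,\om)D(A)=\theta-\sum_{j\in A}v_j\ge0 .
\]
Write $Z=Z(S,\om)$ and $D=D(S)$. Fix a perfect matching $(j_l,i_l)_l$ between $S\setminus U$ and $U\setminus S$. Let $S_l$ be $S$ with $j_l$ replaced by $i_l$, and let $u_l=v_{i_l}-v_{j_l}$ and $d_l=\omega_{i_l}-\omega_{j_l}$. Then $Z+d_l\ge1$ and
\[
D-D(S_l)=\frac{u_l+d_lD}{Z+d_l}.
\]

We have $\sum_lu_l=ZD-G(U)$. Undoing in $U$ all swaps with $u_l<0$ gives a set $A\in\mathcal S$ with $G(A)=G(U)-\sum_lu_l^-$, where $u^-=\max\{-u,0\}$. Hence $\sum_lu_l^-\le G(U)$. With $d=\max\{0,\max_ld_l\}$, it follows that
\[
\sum_l\frac{u_l}{Z+d_l}\ge\frac{\sum_lu_l^+}{Z+d}-\sum_lu_l^-\ge\frac{ZD}{Z+d}-2G(U).
\]
Next, $d_l^-\le\omega_{j_l}\le1-\kappa$ and $\sum_ld_l^-\le Z-1$, so
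\[
\sum_l\frac{d_l}{Z+d_l}\ge\frac d{Z+d}-\frac{Z-1}{Z-1+\kappa}.
\]
Add $D$ times the last inequality to the previous one. Using $Z-1+\kappa\le K$ and $G(U)\le2KD(U)$, we get
\[
\sum_l\big(D-D(S_l)\big)\ge\frac{\kappa D}{Z-1+\kappa}-2G(U)\ge\frac\kappa KD-4KD(U).
\]
The left side of the lemma is $1/K$ times the average of this sum over a uniform matching.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swapbase}]
For a distribution $q$ on $\mathcal S$, let $f_t(q)=1-\sum_Sq(S)R(S,\om(t))$. Stationarity means that $\sum_U\pi_t(U)\xi_{t,U}=p_t$. As $\pi_t>0$, each $\xi_{t,U}$ is supported within the support of $p_t$. Conditionally on the past, $\hat f_t(U)$ therefore has mean $f_t(\xi_{t,U})$, and $\sum_U\pi_t(U)\hat f_t(U)$ has mean $f_t(p_t)$. Moreover,
\[
\E\sum_U\pi_t(U)\hat f_t(U)^2\le\sum_{S'}\max_U\xi_{t,U}(S')\le\max_S\sum_{S'}\max_U\Pi_U(S,S')\le N+1 .
\]
The last step holds because a set has $KN$ single swaps, and each has probability at most $1/K$ under every kernel.

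Fix $U$ attaining $C^\circ(J)$, and let $\Omega_t$ be the total weight after round $t$. Since $1/(1+z)\le1-z+z^2$ for $z\ge0$, the processes
\[
\prod_{u\le t}\big(1+\zeta\hat f_u(U)\big)e^{-\zeta f_u(\xi_{u,U})}\qquad\text{and}\qquad\Omega_t\prod_{u\le t}e^{\zeta f_u(p_u)-2\zeta^2N}
\]
are nonnegative supermartingales starting at $1$. With probability at least $1-2e^{-\iota}$, both end below $e^\iota$. The final weight of $U$ is at most the total weight, and $\ln|\mathcal S|\le K\iota$. Therefore
\[
\sum_t\big(f_t(p_t)-f_t(\xi_{t,U})\big)\le\frac{3K\iota}\zeta+2\zeta Nn=5\sqrt{KNn\iota}.
\]
Averaging Lemma~\ref{lem:swap} over $S\sim p_t$ now gives
\[
\sum_t\sum_Sp_t(S)D_t(S)\le\frac{K^2}\kappa\big(5\sqrt{K\iota}+4\big)\sqrt{Nn}.
\]
By Azuma--Hoeffding, passing to the realized gaps adds at most $\sqrt{n\iota}$. The total failure probability is at most $3e^{-\iota}\le(2T)^{-4}$.
\end{proof}

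\begin{proof}[Proof of Lemma~\ref{lem:sched}]
Fix a partition $\mathcal I$. We first study one run, conditionally on the history before it. Let $E=[s,\tau]$ be the rounds it occupies, and write $\rho_J=\rho(|J|)=q_J\rho(H)$.

\emph{Step 1: a coupling.} Consider the following experiment. Draw labels for all of $W$ and run the incumbent on the rounds labelled $\star$. For every block, run a challenger on all rounds of the block whose label is its level. Ignore launches, retirements and flags. No round is used by two copies.

The real run is obtained by drawing the launch coins independently of this experiment and copying the rounds in which the incumbent or a live challenger receives feedback. The other rounds do not affect the scheduler.

Let $P(t)$ and $P_J(t)$ be the pending assortments of the incumbent and of the challenger on $J$ in the experiment. Both are determined before $\lambda_t$ is drawn. For a set $A$ of rounds, put $g(A)=\sum_{t\in A}D_t(P(t))$ and $g_J(A)=\sum_{t\in A}D_t(P_J(t))$.

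Call $J$ \emph{clean} if $F(J)<\sqrt{N|J|}$, and \emph{bad} if $g(J)\ge5\rho_J$. Let $W_0$ be the longest prefix of $W$, possibly empty, with $F(W_0)<\sqrt{NH}$. We work on the event that the following hold for every block $J$, of level $m$ say, and every prefix $J'$ of $J$, with last round $t$:
\begin{itemize}
\item[(i)] $|\Sigma_J(t)-g(J')+g_J(J')|\le\rho_J$;
\item[(ii)] $M\sum_{u\in J'}\ind\{\lambda_u=m\}\big(D_u(P_J(u))-D_u(P(u))\big)\le g_J(J')-g(J')+\rho_J$;
\item[(iii)] $g_J(J)\le\rho_J$ if $J$ is clean, and $g(W_0)\le\rho(H)$.
\end{itemize}
Properties (i) and (ii) follow from Azuma--Hoeffding with range $2M$. For (iii), condition on the labels. Each copy then runs on a fixed set of rounds, so tolerance bounds its gaps on its own rounds by $\Gamma\sqrt{Nn}$, where $n$ is its horizon. By Azuma--Hoeffding, applied without this conditioning, its pending gaps over all rounds exceed $M$ times its own gaps by at most $M\sqrt{n\iota}$.

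\emph{Step 2: the launch coins.} Condition on the experiment. We apply \eqref{eq:ch} three times.

First, by (i), a flag raised during $W_0$ comes from a block with $g(J\cap W_0)\ge2\rho_J$. By (iii), the values $q_J$ of such blocks sum to at most $1/2$ per level, and so to at most $\iota/2$ in total. Except with probability $e^{-\iota}$, fewer than $2\iota$ of them are launched. Hence
\begin{equation}\label{eq:sound}
\text{if the run is ended by flags, then }F(E)\ge\sqrt{NH}.
\end{equation}

Second, by (i) and (iii), the score on a clean block never falls below $-2\rho_J$. If the block is also bad, the score reaches $3\rho_J$. So every launched block that is clean and bad raises a flag by its last round, if the run lasts that long.

Let $\mathcal D_t$ be the set of clean bad blocks that end by round $t$. It is determined by the experiment. If $\sum_{J\in\mathcal D_t}q_J\ge6\iota$, then more than $2\iota$ of these blocks are launched, except with probability $e^{-\iota}$. Fewer than $2\iota$ flags are raised before round $\tau$. A union bound over $t$ therefore gives
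\begin{equation}\label{eq:complete}
\sum_{J\in\mathcal D_{\tau-1}}\rho_J\le6\iota\rho(H).
\end{equation}

Third, $\sum_Jq_J^2\le M\le\iota$. Except with probability $e^{-\iota}$,
\begin{equation}\label{eq:launch}
\sum_{J\text{ launched}}\rho_J\le3\iota\rho(H).
\end{equation}

There are at most $2T$ blocks, so Steps 1 and 2 fail with probability at most $(2T+1)(2T)^{-4}+20T^2e^{-\iota}\le1/(2T^2)$. With probability at least $1-1/(2T)$, they hold for all runs.

\emph{Step 3: the gaps of one run.} In its last live round, a challenger has score at least $-3\rho_J-M\ge-4\rho_J$. By (i) and (ii), offering its assortments in place of the incumbent's adds at most $6\rho_J$ to the total gap. By \eqref{eq:launch}, the gaps of the run sum to at most $g(E)+18\iota\rho(H)$.

To bound $g(E)$, fix $I\in\mathcal I$ and divide $I\cap[s,\tau-1]$ into maximal blocks. There are at most two of each length, so their values $\rho_J$ sum to at most $7\rho(|I\cap E|)$. Repeatedly split every bad block into its two halves. Blocks of length one are never bad, so the process ends.

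Each final block $J$ has $g(J)<5\rho_J$, and it is either maximal or half of a bad block. Thus
\[
g(I\cap[s,\tau-1])\le35\rho(|I\cap E|)+10\sum_{J\subseteq I\cap[s,\tau-1],\ J\text{ bad}}\rho_J .
\]
The clean blocks in these sums, over all $I$, are covered by \eqref{eq:complete}. Every other block has $\rho_J\le\Gamma'F(J)$, so those of one level contribute at most $\Gamma'F(I\cap E)$. Round $\tau$ adds at most $1$. Altogether,
\begin{equation}\label{eq:run}
\sum_{t\in E}D_t(S(t))\le O(\iota\Gamma')\Big(\sqrt{NH}+\sum_{I:\,I\cap E\ne\emptyset}\big(\sqrt{N|I\cap E|}+F(I\cap E)\big)\Big).
\end{equation}

\emph{Step 4: summing over runs.} Let $H_E\ge|E|$ be the horizon of run $E$. A nonempty set $I\cap E$ shares its first round with $I$ or with $E$. Hence $\sum_{E,I}\sqrt{|I\cap E|}\le\sum_I\sqrt{|I|}+\sum_E\sqrt{H_E}$. Also $\sum_EF(I\cap E)\le F(I)$. It remains to bound $\sum_E\sqrt{NH_E}$.

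Group the runs into \emph{episodes}, which are maximal sequences with horizons $1,2,4,\dots$. An episode $\mathcal E$ with last horizon $H$ has $H\le|\mathcal E|<2H$ rounds. Its runs therefore contribute at most $4\sqrt{N|\mathcal E|}$. There are two kinds of episodes.

Consider first those that contain the last round of some member of $\mathcal I$. Each $I$ meets at most two of them. Since $\sqrt{|\mathcal E|}\le\sum_I\sqrt{|I\cap\mathcal E|}$, their values $\sqrt{N|\mathcal E|}$ sum to at most $2\sum_I\sqrt{N|I|}$.

Every other episode lies inside one $I$ and is ended by flags. By \eqref{eq:sound}, it has $\sqrt{N|\mathcal E|}\le\sqrt2F(\mathcal E)$. These values sum to at most $\sqrt2\sum_IF(I)$.

Summing \eqref{eq:run} thus bounds the total gap by $O(\iota\Gamma')\sum_I(\sqrt{N|I|}+F(I))$, and $\iota\Gamma'=O(\iota^{5/2}\Gamma)$. Finally, except with probability $2e^{-2\iota}$, the regret exceeds the total gap by at most $\sqrt{T\iota}\le\sqrt\iota\sum_I\sqrt{|I|}$.
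\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
Let $U$ be optimal in round $s$. Put $m_j(t)=\min_{s\le u\le t}\omega_j(u)$ for $j\in U$, and $m_j(t)=0$ otherwise. Then $R^*(m(s))=\theta_s$. We claim that $R^*(m(t))-R^*(m(t+1))\le\nu_t$.

Write $m=m(t)$, $m'=m(t+1)$ and $\theta=R^*(m)$. Let $G=\{j\in U:r_j>\theta\}$, so that $R(G,m)=\theta$ by \eqref{eq:lin}. Let $A=\{j\in G:m'_j<m_j\}$. Since $R(A,m)\le\theta$, two applications of \eqref{eq:diff} give
\begin{align*}
\theta-R^*(m')\le\theta-R(G,m')&=\frac{\sum_{j\in A}(r_j-\theta)(m_j-m'_j)}{Z(G,m')}\\
&\le\frac{\sum_{j\in A}(r_j-R(A,m))(m_j-m'_j)}{Z(A,m')}=R(A,m)-R(A,m').
\end{align*}
On $A$ we have $m'_j=\omega_j(t+1)$, so $R(A,m')=R(A,\om(t+1))$. On $A$ we also have $m_j\le\omega_j(t)$ and $r_j>R(A,m)$, so \eqref{eq:diff} gives $R(A,m)\le R(A,\om(t))$. This proves the claim.

Let $\nu=\sum_{t=s}^{s'-1}\nu_t$. The anchor $w=m(s')$ satisfies (a) and $R^*(w)\ge\theta_s-\nu$. Since $\theta_t\le\theta_s+\nu$ on $I$, we get $c_t(w)\le2\nu$ for all $t\in I$.
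\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
On each interval of a partition defining $L^*$, keep the constant parameters of the optimal assortment and set the others to zero. This anchor satisfies (a) and has zero cost. Theorem~\ref{thm:main} gives $\tilde O(\sqrt{NTL^*})$.

Next, use intervals of length $h\le T$, the last one possibly shorter. By Lemma~\ref{lem:floor}, the sum in Theorem~\ref{thm:main} is at most $2T\sqrt{N/h}+2hV$. Take $h=\min\{T,\lceil N^{1/3}(T/V)^{2/3}\rceil\}$, with $h=T$ if $V=0$. As $V\le T$, the ceiling costs at most a factor $2$, and the second bound follows.

For the last statement, build these partitions and anchors from the modified sequence. The anchors lie in $[0,1]^N$, so they satisfy (b) for the true sequence. Their costs are unchanged except in $Q$ rounds, where they are at most $1$.
\end{proof}

\section{Lower bounds: Omitted proofs}\label{app:lower}

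\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First let $\Lambda=1$. Set $\epsilon=c_0\sqrt{N/(KT)}\le c_0/K^2$, where $c_0\le1$ is a small absolute constant. Item $N$ has payoff $1$, and all other items have payoff $1/4$. Given $G\subseteq[N-1]$, draw the vectors $\om(t)$ independently and uniformly from three types:
\[
\begin{array}{c|ccc}
&\text{item }N&\text{items of }G&\text{other items}\\\hline
\text{type 1}&1/2&0&3\epsilon/2\\
\text{type 2}&0&\epsilon&0\\
\text{type 3}&1/(2K)&1/(2K)&1/(2K)
\end{array}
\]
Let $G$ be a uniform set of size $K-1$, and let $U=G\cup\{N\}$. The expected payoff $\theta$ of $U$ is $1/3$ under type 1, less than $1/4$ under type 2, and $(K+3)/(12K)<1/4$ under type 3. In each case $U$ maximizes $\sum_{j\in S}(r_j-\theta)\omega_j$, so it is optimal by \eqref{eq:lin}. Hence $L^\circ=1$.

\emph{Gaps.} Under type 1, an assortment without item $N$ has gap at least $1/12$. Under type 2, the gap of $S$ is at least $\epsilon|G\setminus S|/16$. The mean gap of $S$ is therefore at least
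\[
\frac1{36}\ind\{N\notin S\}+\frac\epsilon{48}|G\setminus S|.
\]
Given an algorithm $\mathcal A$, let $\mathcal A'$ follow it until item $N$ has been omitted $\lceil T/K\rceil$ times, and offer $\{N\}$ afterwards. Let $X=\frac\epsilon{48}\sum_t|G\setminus S'(t)|$, where $S'(t)$ are the assortments of $\mathcal A'$.

If $\mathcal A'$ never switches, the mean gaps of $\mathcal A$ sum to at least $X$. If it does, they sum to at least $T/(36K)\ge\epsilon KT/48\ge X$. So $\mathcal A$ has expected regret at least $\E X$.

\emph{Information in one round.} Let $|G'|=K-2$ and $i\in[N-1]\setminus G'$. We compare the choice probabilities for $G'$ and for $G'\cup\{i\}$, averaged over the types, when $S$ is offered. They coincide if $i\notin S$. If $i\in S$, they behave as follows.
\begin{itemize}
\item The no-purchase option, and item $N$ if it is offered, have probability $\Omega(1)$, which changes by $O(\epsilon)$.
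\item Every other offered item has probability at least $1/(9K)$, because of type 3. For items other than $i$, this changes by $O(\epsilon^2)$.
\item The probability of $i$ changes by $O(\epsilon)$. If $N\in S$, it changes by only
\[
\frac13\Big|\frac{3\epsilon/2}{3/2+O(K\epsilon)}-\frac\epsilon{1+O(K\epsilon)}\Big|=O(K\epsilon^2).
\]
\end{itemize}
The Kullback--Leibler divergence is at most the $\chi^2$-divergence, and $K^3\epsilon^2\le1$. So for an absolute constant $c_1$, the divergence in one round is at most
\[
c_1\epsilon^2\,\ind\{i\in S\}\big(1+K\,\ind\{N\notin S\}\big).
\]

\emph{Averaging.} We follow the averaging argument of \citet{chenwang}. Let $\Prob_G$ be the law of the history of $\mathcal A'$, and let $T_i$ be the number of rounds in which it offers $i$. By the chain rule,
\[
\sum_i\mathrm{KL}\big(\Prob_{G'}\,\|\,\Prob_{G'\cup\{i\}}\big)\le c_1\epsilon^2K\big(T+K\lceil T/K\rceil\big)\le3c_1c_0^2N .
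\]
There are $N-K+1\ge3N/4\ge3K$ choices of $i$, and $\sum_iT_i\le KT$. By the inequalities of Pinsker and Jensen, the average of $\E_{G'\cup\{i\}}T_i$ over $i$ is at most $T/3+Tc_0\sqrt{2c_1}$. This is at most $T/2$ when $c_0$ is small.

A uniform $G$ with a uniform element $i\in G$ can be generated by drawing a uniform $G'$ and then a uniform $i\in[N-1]\setminus G'$. Therefore
\[
\E X\ge\frac{\epsilon(K-1)T}{96}=\Omega(\sqrt{KNT}).
\]

For general $\Lambda$, divide $[T]$ into $\Lambda$ intervals of length at least $\lfloor T/\Lambda\rfloor\ge NK^3$, and use an independent copy of the construction on each. The history before an interval is independent of its copy, so each interval contributes $\Omega(\sqrt{KNT/\Lambda})$. The parameters are drawn independently of the algorithm. Hence some fixed sequence, with $L^\circ\le\Lambda$, has expected regret $\Omega(\sqrt{KNT\Lambda})$.
\end{proof}

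\end{document}
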